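\documentclass{article}
\usepackage[numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hd}{\mathsf{d}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sv}{sv}
\DeclareMathOperator{\Cov}{Cov}

\title{Do diffusion models align with the data\\ whenever there is a tangent plane?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The directions in which the output of a diffusion model is most sensitive to perturbations appear to lie along the data. Chandramoorthy and de Clercq called this \emph{alignment} and derived it from three hypotheses on the generating dynamics. We prove alignment without any such hypothesis. Take an arbitrary compactly supported target, and sample it with the probability flow ODE or a reverse SDE. Almost surely, if the sample lands at a point where the target has a $d$-dimensional approximate tangent plane, then exactly $d$ Lyapunov exponents vanish, the others share one negative value, and the top Lyapunov subspace converges to that plane. No smoothness, reach or density bound is needed, and the dimension may vary from sample to sample. For stochastic samplers, the result survives score errors that blow up as the noise vanishes. On smooth manifolds we also determine how much learning error alignment tolerates, at any step size. An error of norm $\kappa<1/2$ in the Jacobian of the denoiser leaves a limiting angle of at most $\frac12\arcsin(2\kappa)$, and both this bound and the threshold $1/2$ are sharp.
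\end{abstract}

\section{Introduction}

A dynamical generative model turns noise into data by integrating a learned vector field. In diffusion models \cite{ho,song}, and in flow matching from an independent Gaussian source \cite{lipman}, this field is determined by the score of a Gaussian smoothing of the target. The score is never learned exactly, and its errors are carried to the output by the linearized dynamics. The leading finite-time Lyapunov vectors describe the directions in which these errors survive. When they are tangent to the data, an error moves a sample along the support.

Chandramoorthy and de Clercq \cite{cdc} identified this mechanism. Their main result (Theorem 4.3 there) gives sufficient conditions for the top $d$ Lyapunov vectors of an exact, compressive model to be orthogonal to the score on a $d$-dimensional data manifold. The conditions concern the final phase of the dynamics. They ask for (i) expansion along the leading subspace, (ii) a bound on second derivatives of the vector field, and (iii) negligible cross derivatives. They are stated in terms of the Lyapunov subspaces themselves, and are supported by experiments rather than deduced from properties of the target. Fukumizu et al.\ \cite{fukumizu} have since computed the terminal Lyapunov exponents of flow matching with the optimal transport coupling, for a $C^2$ manifold and under regularity assumptions on the Brenier potential.

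Which targets actually make a diffusion model align? How large a learning error can it then absorb? Our contributions are the following.

\textbf{Unconditional alignment.} Alignment holds almost surely wherever the target has a tangent plane in the sense of geometric measure theory (Theorem \ref{thm:main}). For these models, conditions (i)--(iii) can be dropped, and so can the assumption that the support is a manifold. We also obtain the whole Lyapunov spectrum and identify the limit of the leading subspace.

\textbf{A mechanism that tolerates bursts.} On a rough target, a sample path may pass close to stray mass, where the normal directions expand strongly for a short time. We prove a criterion for alignment that allows such bursts and applies to any dynamics (Proposition \ref{prop:criterion}). We then show that diffusion models satisfy it (Proposition \ref{prop:path}).

\textbf{A sharp threshold for inexact models.} For discrete-time samplers on a smooth manifold, we find the exact worst-case misalignment caused by a Jacobian error of a given size (Theorem \ref{thm:sharp}). The error need not be small, and the steps need not be short.

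\section{Preliminaries: diffusion samplers as random dynamical systems}

Let $\mu=p_{\mathrm{data}}$ be a Borel probability measure with compact support $M\subset\RR^D$, and let $1\le d<D$. Let $Y\sim\mu$ and $Z\sim N(0,\Id)$ be independent. We measure time by the noise level $\sigma_t=e^{-t}$, $t\ge0$. Write $\rho_t$ for the density of $Y+\sigma_tZ$ and $s_t=\nabla\log\rho_t$ for its score. The \emph{posterior} at $(t,x)$ is the law of $Y$ given $Y+\sigma_tZ=x$. Its expectation is denoted by $\EE_{t,x}$. Differentiating under the integral gives
\[
m_t(x):=\EE_{t,x}Y=x+\sigma_t^2s_t(x),\qquad \Sigma_t(x):=dm_t(x)=\sigma_t^{-2}\Cov_{t,x}(Y).
\]
The map $m_t$ is the denoiser. For $\gamma\ge1$ and a Brownian motion $\mathsf B$, the sampler is
\begin{equation}\label{eq:sampler}
dX_t=\gamma\sigma_t^2s_t(X_t)\,dt+\sqrt{2(\gamma-1)}\,\sigma_t\,d\mathsf B_t .
\end{equation}
This is the probability flow ODE for $\gamma=1$ and the usual reverse SDE for $\gamma=2$. Since $\partial_t\rho_t=-\sigma_t^2\Delta\rho_t$, starting from $X_0\sim\rho_0$ gives $X_t\sim\rho_t$ for every $\gamma$. In that case $\EE|\sigma_ts_t(X_t)|^2\le\EE|Z|^2=D$. Hence $X_t$ converges almost surely to some $X_\infty\sim\mu$, and
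\begin{equation}\label{eq:tight}
\EE|X_t-X_\infty|\le C\sigma_t .
\end{equation}

\textbf{Dynamics on tangent space.} For a fixed noise path, the Jacobian of the flow solves
\begin{equation}\label{eq:tangent}
\dot J_t=\gamma\,(\Sigma_t(X_t)-\Id)\,J_t .
\end{equation}
We allow any invertible $J_0$. Variance-preserving diffusions and flow matching from an independent Gaussian source reduce to \eqref{eq:sampler} by a time change and a scalar rescaling, because $\alpha Y+\beta Z=\alpha(Y+(\beta/\alpha)Z)$. Neither operation changes singular vectors.

\textbf{Most sensitive subspaces.} Let $\sv_1(J)\ge\dots\ge\sv_D(J)$ be the singular values of $J$, and let $E^d(J)$ be the span of $d$ leading eigenvectors of $JJ^\top$. Then $E^d_t=E^d(J_t)$ is the top finite-time Lyapunov subspace. We write $P_V$ for the orthogonal projection onto $V$, $P^\perp=\Id-P$, and $\angle$ for the largest principal angle. For invertible $J$ and any $d$-plane $V$,
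\begin{equation}\label{eq:linalg}
\sv_{d+1}(J)\le\|P_V^\perp J\|,\qquad \sin\angle(E^d(J),V)\le\|P_V^\perp J\|/\sv_d(J).
\end{equation}
Indeed, $P_VJ$ has rank $d$, and every unit vector of $E^d(J)$ equals $Jv$ with $|v|\le1/\sv_d(J)$.

\begin{definition}\label{def:tangent}
Let $\HH^d$ be $d$-dimensional Hausdorff measure. A point $y$ belongs to $M_d$ if there are a $d$-dimensional subspace $T_y$ and a number $\theta\in(0,\infty)$ such that
\[
\lim_{r\to0}r^{-d}\int\varphi\Big(\frac{y'-y}{r}\Big)\,d\mu(y')=\theta\int_{T_y}\varphi\,d\HH^d\qquad\text{for all }\varphi\in C_c(\RR^D).
\]
We call $T_y$ the (approximate) tangent plane at $y$ and write $P_y=P_{T_y}$.
\end{definition}

A finite measure is \emph{$d$-rectifiable} if it is absolutely continuous with respect to $\HH^d$ and is carried by countably many rotated $d$-dimensional Lipschitz graphs. This holds if and only if it has a $d$-dimensional tangent plane at almost every point \cite[Theorems 11.6 and 11.8]{simon}. By the Besicovitch density theorem, restricting a measure to a Borel set does not change its tangent planes at almost every point of that set. Thus $\mu|_{M_d}$ is always $d$-rectifiable. Likewise, a mixture of rectifiable measures of dimensions $1,\dots,D-1$ is carried by $\bigcup_dM_d$.

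\section{Why sample paths see the tangent plane even when the target is rough}

At $y\in M_d$ we have $\sup_r r^{-d}\mu(B(y,r))<\infty$, so Definition \ref{def:tangent} extends to test functions with Gaussian decay. Consequently, as $t\to\infty$ and locally uniformly in $z$,
\begin{equation}\label{eq:blowup}
\Sigma_t(y+\sigma_tz)\to P_y,\qquad \sigma_ts_t(y+\sigma_tz)\to-P_y^\perp z .
\end{equation}
Together with \eqref{eq:tight}, this shows that $\Sigma_t(X_t)\to P_{X_\infty}$ in probability on $\{X_\infty\in M_d\}$.

Such convergence is too weak to give alignment. In the plane, run $\dot J=-\gamma P^\perp J$ for a long time $\tau$, make one quarter turn, and run it for time $\tau$ again. The result is $e^{-\gamma\tau}$ times a rotation, so a single short disturbance has erased the gap between the singular values. (This is the mechanism behind the theorem of Ma\~n\'e and Bochi \cite{bochi}.) We therefore need to control \emph{every} late time along a path.

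\begin{proposition}[The denoiser Jacobian along a sample path]\label{prop:path}
Let $X$ solve \eqref{eq:sampler} with $X_0\sim\rho_0$. Almost surely on $\{X_\infty\in M_d\}$, with $P=P_{X_\infty}$, there are a constant $C$, an integrable function $W\ge0$ on $[0,\infty)$, numbers $R_n=O(\sqrt{\log n})$ and orthogonal projections $\Pi_n$ of rank $d$ such that
\begin{equation}\label{eq:planes}
R_n\to\infty,\qquad R_{n+1}/R_n\to1,\qquad \Pi_n\to P,\qquad \|\Pi_{n+1}-\Pi_n\|\le CR_n^{-1/3},
\end{equation}
and, for all large integers $n$ and all $t\in[n,n+1]$,
\begin{equation}\label{eq:path}
\|\Sigma_t(X_t)-\Pi_n\|\le \frac{C}{R_n}+W(t)\log R_n,\qquad
\|\Pi_n^\perp\Sigma_t(X_t)\Pi_n\|\le C\,\frac{1+W(t)}{R_n^{1/3}} .
\end{equation}
\end{proposition}

The proof is in Appendix \ref{app:path}. Its plan is as follows. Near $X_\infty$ and at scale $\sigma_n$, the target is flat up to an error that we write as $e^{-R_n^2/4}$. A theorem of Tolsa \cite{tolsa} makes these errors square-summable. From this we deduce that the path eventually stays within about $R_n$ standard deviations of the flat part. Stray mass can compete with the flat part only at the edge of this layer. There the posterior splits into two clusters whose separation is almost normal, which explains the gain in the second bound of \eqref{eq:path}. An entropy identity limits the total duration of such splits, at the cost of the factor $\log R_n$. The argument uses only the marginals $\rho_t$ and bounds on the speed of the path, so it treats the ODE and the SDEs together.

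\section{A dynamical mechanism for alignment}

The function $W(t)\log R_n$ in \eqref{eq:path} need not be integrable or tend to zero, so the classical perturbation theorems for exponential dichotomies \cite{coppel} do not apply directly. However, the late bursts amplify an angle only by an arbitrarily small power of $R_n$, while the angles being created are of order $R_n^{-1/3}$. The next statement makes this precise for an arbitrary linear equation.

\begin{proposition}[Alignment in the presence of bursts]\label{prop:criterion}
Let $\dot J_t=A_tJ_t$, with $A_t$ continuous and $J_0$ invertible. Let $\gamma>0$, let $W\ge0$ be integrable, and let $R_n,\Pi_n,P$ satisfy \eqref{eq:planes}. Suppose that, for large $n$ and $t\in[n,n+1]$, the matrix $U_t=A_t+\gamma\Pi_n^\perp$ satisfies
\[
\|U_t\|\le\epsilon_n+W(t)\log R_n,\qquad \|\Pi_n^\perp U_t\Pi_n\|\le CR_n^{-1/3}(1+W(t)),
\]
where $\epsilon_n\to0$. Let $T$ be the range of $P$. Then:
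\begin{itemize}
\item[(a)] $t^{-1}\log\sv_i(J_t)$ tends to $0$ for $i\le d$ and to $-\gamma$ for $i>d$.
\item[(b)] $\angle(E^d(J_t),T)\to0$. Moreover, there is a $(D-d)$-plane $N$ such that $\angle(J_tE,T)\to0$ for every $d$-plane $E$ with $E\cap N=\{0\}$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{A covariant family of planes.} Let $\dot v=A_tv$ and, on $[n,n+1]$, put $r=|\Pi_n^\perp v|/|\Pi_nv|$. For large $n$ and as long as $r\le1$, we have almost everywhere
\[
\dot r\le(-\gamma+3\|U_t\|)\,r+\|\Pi_n^\perp U_t\Pi_n\|\le\Big(-\frac\gamma2+3W\log R_n\Big)r+CR_n^{-1/3}(1+W).
\]
Set $p_n=\frac18+3\int_n^\infty W$, which is at most $\frac14$ for large $n$. If $r(n)\le R_n^{-p_n}$, Gr\"onwall's inequality gives
\[
r(t)\le R_n^{p_n-p_{n+1}}\big(e^{-\gamma(t-n)/2}r(n)+2CR_n^{-1/3}\big)\le R_n^{-p_{n+1}}\big(e^{-\gamma(t-n)/2}+2CR_n^{-1/12}\big).
\]
The right side is below $1$, so the bound holds on the whole interval. Replacing $\Pi_n$ by $\Pi_{n+1}$ at time $n+1$ changes $r$ by $O(R_n^{-1/3})$. The next interval therefore starts with
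\[
r(n+1)\le R_n^{-p_{n+1}}\big(e^{-\gamma/2}+o(1)\big)\le R_{n+1}^{-p_{n+1}},
\]
where we used $R_{n+1}/R_n\to1$. Fix a large $n_0$, let $V$ be the preimage under $J_{n_0}$ of the range of $\Pi_{n_0}$, and put $V_t=J_tV$. By induction, $\|P_{V_t}-\Pi_n\|=O(R_n^{-1/8})$ on $[n,n+1]$. In particular $V_t\to T$.

\emph{Exponents.} Let $\delta(t)=\|A_t+\gamma P_{V_t}^\perp\|$. Since $\log R_n=o(n)$, we have $\int_0^t\delta=o(t)$. For a unit vector $w$, the number $\langle A_tw,w\rangle$ lies in $[-\gamma-\delta,\delta]$. It is at least $-\delta$ if $w\in V_t$, and at most $-\gamma+\delta$ if $w\perp V_t$. Hence
\[
\sv_1(J_t)\le e^{o(t)},\qquad \sv_D(J_t)\ge e^{-\gamma t-o(t)},\qquad |J_tv|\ge e^{-o(t)}|v|\quad(v\in V).
\]
Define a projection $K_t$ of $\RR^D$ onto $V$ by $J_tK_t=P_{V_t}J_t$. For $v\in\RR^D$, the vector $w_t=P_{V_t}^\perp J_tv=J_t(v-K_tv)$ satisfies $\dot w_t=A_tw_t-J_t\dot K_tv$. The last term lies in $V_t$, so $\frac12\frac{d}{dt}|w_t|^2=\langle A_tw_t,w_t\rangle$. Thus $\|P_{V_t}^\perp J_t\|\le e^{-\gamma t+o(t)}$. Now \eqref{eq:linalg} gives (a) and the first claim of (b).

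\emph{Other initial planes.} Differentiating $\langle w_t,J_tu\rangle=0$ for $u\in V$ gives $J_t\dot K_tv=P_{V_t}(A_t+A_t^\top)w_t$. So $\|\dot K_t\|\le(\gamma+\delta(t))e^{-\gamma t+o(t)}$ is integrable, and $K_t$ converges to a projection onto $V$. Let $N$ be its kernel. If $E\cap N=\{0\}$, then $|J_tv|\ge|J_tK_tv|\ge e^{-o(t)}|v|$ on $E$ for large $t$. Hence $\angle(J_tE,V_t)\to0$.
\end{proof}

\begin{theorem}[Unconditional alignment]\label{thm:main}
Let $\mu$ be any compactly supported probability measure on $\RR^D$, let $1\le d<D$ and $\gamma\ge1$, and let $X$ solve \eqref{eq:sampler} from any initial density. Then (a) and (b) hold almost surely on the event $\{X_\infty\in M_d\}$, and (c) holds.
\begin{itemize}
\item[(a)] The Lyapunov exponents $\lim_t t^{-1}\log\sv_i(J_t)$ equal $0$ for $i\le d$ and $-\gamma$ for $i>d$.
\item[(b)] $E_t^d\to T_{X_\infty}$. Also $J_tE\to T_{X_\infty}$ for every $d$-plane $E$ complementary to a certain random $(D-d)$-plane.
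\item[(c)] The score becomes orthogonal to $E^d_t$: for every $\epsilon>0$,
\[
\PP\big(X_\infty\in M_d,\ |P_{E_t^d}\,s_t(X_t)|\ge\epsilon|s_t(X_t)|\big)\to0 .
\]
\end{itemize}
If $\gamma>1$, the same conclusions hold for the paths and Jacobians of the inexact sampler with score $s_t+\chi_t$, provided that $\chi$ and its spatial derivative $d\chi$ are continuous and
\begin{equation}\label{eq:errors}
\int_0^\infty\sigma_t^2\|\chi_t\|_\infty^2\,dt<\infty,\qquad \sup_{t\ge0}\ (\log(2+t))^{1/6}\,\sigma_t^2\|d\chi_t\|_\infty<\infty .
\end{equation}
\end{theorem}

\begin{proof}
First let $X_0\sim\rho_0$ and $\chi=0$. By \eqref{eq:tangent}, Proposition \ref{prop:path} supplies the hypotheses of Proposition \ref{prop:criterion}, with $U_t=\gamma(\Sigma_t(X_t)-\Pi_n)$ and $\gamma W$ in place of $W$. This proves (a) and (b).

For (c), write $\Omega_d=\{X_\infty\in M_d\}$ and $\bar s_t=\sigma_ts_t$. By \eqref{eq:tight} and \eqref{eq:blowup}, $P_{X_\infty}\bar s_t(X_t)\to0$ in probability on $\Omega_d$. Since $\bar s_t(X_t)$ is tight, (b) gives the same for $P_{E_t^d}\bar s_t(X_t)$. It remains to see that $|\bar s_t(X_t)|$ is rarely small. Take a bounded continuous $\varphi$ with $\|\varphi-\one_{M_d}\|_{L^1(\mu)}\le\epsilon$. As $X_t$ has the law of $Y+\sigma_tZ$, \eqref{eq:blowup} gives
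\begin{align*}
\PP(\Omega_d,\ |\bar s_t(X_t)|\le\epsilon)&\le\EE\big[\varphi(X_t)\one\{|\bar s_t(X_t)|\le\epsilon\}\big]+\epsilon+o(1)\\
&\le\PP(Y\in M_d,\ |P_Y^\perp Z|\le2\epsilon)+2\epsilon+o(1).
\end{align*}
The last probability tends to zero with $\epsilon$, because $d<D$. This proves (c).

In the general case, the law of the path on $C([0,\infty),\RR^D)$ is absolutely continuous with respect to the law just considered. For the initial density, this holds because $\rho_0>0$. For $\chi$, it follows from Girsanov's theorem, as in \cite{pidstrigach}: the first condition in \eqref{eq:errors} is a deterministic bound on the energy of the integrand $\gamma\sigma_t\chi_t/\sqrt{2(\gamma-1)}$. The existence of $X_\infty$, Proposition \ref{prop:path} and the statements above about $P_{X_\infty}\bar s_t(X_t)$ and $|\bar s_t(X_t)|$ concern the path alone, so they remain true. The tangent equation gains the term $\gamma\sigma_t^2d\chi_t(X_t)$. On $[n,n+1]$ its norm is $O((\log n)^{-1/6})=O(R_n^{-1/3})$, so Proposition \ref{prop:criterion} still applies.
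\end{proof}

\textbf{Implications for manifold learning.} A single sample path determines both the dimension and the tangent plane of the data at its endpoint. A uniformly random initial plane is almost surely admissible in (b), so the QR iteration of \cite{cdc} converges to the tangent plane as well. Part (c) is alignment as defined in \cite{cdc}, with the score normalized as in the experiments there. Some normalization is needed, since for a smooth density $f$ on a plane the tangential score tends to $\nabla\log f$ wherever $f>0$. Condition \eqref{eq:errors} allows $\|\chi_t\|_\infty\le C\sigma_t^{-1+\epsilon}$ and $\|d\chi_t\|_\infty\le C\sigma_t^{-2+\epsilon}$, with any $C$ and any $\epsilon>0$.

\textbf{Regularity of alignment.} We now allow Jacobian errors of the critical order $\sigma_t^{-2}$, together with finite steps. Fix $\delta t>0$ and $h\in(0,1)$, put $t_n=n\,\delta t$, and consider
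\begin{equation}\label{eq:discrete}
x_{n+1}=F_n(x_n),\qquad F_n(x)=x+h\big(m_{t_n}(x)+e_n(x)-x\big)+\xi_n .
\end{equation}
Here $e_n=\sigma_{t_n}^2\chi_{t_n}$ is a $C^1$ error in the denoiser, and $(\xi_n)$ is a fixed noise path. DDIM \cite{ddim} has $h=1-e^{-\delta t}$ and $\xi_n=0$. DDPM \cite{ho} has $h=1-e^{-2\delta t}$ and Gaussian $\xi_n$ of standard deviation $O(\sigma_{t_n})$. Let $J_n=dF_{n-1}(x_{n-1})\cdots dF_0(x_0)$ and $E_n^d=E^d(J_n)$.

\begin{theorem}[Sharp tolerance to learning errors]\label{thm:sharp}
Let $M$ be a compact $d$-dimensional $C^2$ submanifold without boundary, on which $\mu$ has a positive Lipschitz density. Let an orbit of \eqref{eq:discrete} converge to $y\in M$, with every $dF_n(x_n)$ invertible. Put $\kappa=\limsup_n\|de_n(x_n)\|$.
\begin{itemize}
\item[(a)] If $\kappa<1/2$, then $\sv_{d+1}(J_n)/\sv_d(J_n)$ decays exponentially and
\[
\limsup_{n\to\infty}\angle(E_n^d,T_y)\le\tfrac12\arcsin(2\kappa).
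\]
\item[(b)] If $\sigma_{t_n}+|\xi_n|+|e_n(x_n)|+\|de_n(x_n)\|=O(\lambda^n)$ with $\lambda\in(1-h,1)$, then $\angle(E_n^d,T_y)=O(\lambda^n)$.
\item[(c)] For every $h$, the bound in (a) is attained for each $\kappa<1/2$. The exponential gap can fail for each $\kappa\in[1/2,1]$. For $\kappa\in(1/2,1]$, it can happen that $J_nE$ converges for no $d$-plane $E$.
\end{itemize}
\end{theorem}

Parts (a) and (b) are proved in Appendix \ref{app:sharp}, and (c) in Section \ref{sec:examples}. For DDIM or DDPM with a score error bounded in $C^1$, part (b) bounds the angle by $\sigma_{t_n}^{1-o(1)}$ on almost every such orbit. Invertibility is automatic when $h\|de_n\|<1-h$, since $\Sigma_t\succeq0$.

Convergence of the orbit is a form of robustness of the support, and is known in considerable generality. For smooth $M$ and $\gamma=2$, consider the Euler--Maruyama scheme with geometric steps, which has the form \eqref{eq:discrete}. Alieva et al.\ \cite[Theorem 1.4]{alieva} show that $\dist(x_n,M)$ almost surely decays geometrically if $|\chi_t|\le c|s_t|$ for some $c<1$. The increments are then summable by \eqref{eq:laplace} below, so the orbit converges to a point of $M$.

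\section{Related Work}

The notion of alignment, and its use for robustness and manifold learning, are due to Chandramoorthy and de Clercq \cite{cdc}. Their criterion is formulated for general vector fields, as is Proposition \ref{prop:criterion}. Ours needs neither tangential expansion nor second derivatives, and we verify it for diffusion models. Their Lemma 4.4 gives qualitative persistence of alignment under small $C^1$ perturbations, which Theorem \ref{thm:sharp} makes quantitative for \eqref{eq:discrete}.

The closest later result is that of Fukumizu et al.\ \cite{fukumizu}, who obtain tangential exponent $0$ and normal exponent $-1$ in logarithmic time for exact optimal transport flow matching. They assume a $C^2$ support, partial smoothness of the potential and a nondegeneracy condition. Their trajectories are straight and their tangent equation has an explicit solution. That dynamics is different from ours, and neither result implies the other. For smooth manifolds, Huang et al.\ \cite{huang} observe that the transposed Jacobian of the terminal flow map annihilates normal vectors, and St\'ephanovitch \cite{stephanovitch} discusses the splitting of the drift and works out the sphere.

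At a single small noise level, the score and its Jacobian are known to reveal the normal bundle \cite{stanczuk,ventura,li}. Brosse and Dalalyan \cite{brosse} give expansions that cover manifolds with corners. Our estimates \eqref{eq:blowup} and \eqref{eq:laplace} are of this kind, and we claim no novelty for them. Convergence of trajectories and recovery of the support are studied in \cite{pidstrigach,wan,alieva}. Those results concern the samples rather than their derivatives. We know of no earlier theorem on the Lyapunov subspaces of a diffusion model for general rectifiable targets.

Several of our tools are borrowed. The square-function estimate is Tolsa's \cite{tolsa}, and the metric in Appendix \ref{app:path} is that of Bonk and Schramm \cite{bonk}. The entropy identity is the usual dissipation of an $f$-divergence under the heat flow. Invariant cones and quadratic forms are classical in hyperbolic dynamics \cite{wojtkowski}. The bound in Theorem \ref{thm:sharp}(a) is a time-dependent, nonsymmetric counterpart of the $\sin2\theta$ theorem of Davis and Kahan \cite{davis}.

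\section{Examples}\label{sec:examples}

\textbf{A target with no manifold.} Take countably many segments whose union is dense in the unit square, and give them positive masses and arbitrary positive integrable densities. The support is the entire square, but $\mu(M_1)=1$. By Theorem \ref{thm:main}, the leading Lyapunov direction almost surely converges to the direction of the segment on which the sample lands. For a mixture of such curves and surfaces in $\RR^3$, the number of zero exponents tells which kind of piece was sampled.

\begin{proof}[Proof of Theorem \ref{thm:sharp}(c)]
The case $\kappa=0$ is contained in (a). Let $\mu$ be uniform on a circle in $\RR^2$ that is tangent to the first axis at the origin. Let $P$ project onto that axis, let $O$ be the rotation by $\pi/2$, and let $0<\kappa\le1$. Take $\xi_n=0$ and $e_n(x)=(P+\kappa O)x-m_{t_n}(x)$. Every $F_n$ is then the linear map
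\[
A=\begin{pmatrix}1&-h\kappa\\ h\kappa&1-h\end{pmatrix},\qquad\text{with eigenvalues}\quad 1-\frac h2\pm\frac h2\sqrt{1-4\kappa^2}.
\]
Both eigenvalues have modulus in $(0,1)$. So every orbit tends to $0\in M$, and $de_n(x_n)\to\kappa O$ by \eqref{eq:laplace}. If $\kappa<1/2$, then $E_n^1$ tends to the leading eigenline of $A$, which is spanned by $(\cos\vartheta,\sin\vartheta)$ with $\vartheta=\frac12\arcsin(2\kappa)$. If $\kappa\ge1/2$, the eigenvalues have equal moduli, so the two exponents coincide. If $\kappa>1/2$, then $A$ has no invariant line, so no sequence of lines $A^nE$ converges.
\end{proof}

\section{Conclusion and limitations}

For diffusion models, alignment follows from the existence of a tangent plane. It holds along almost every path, for deterministic and stochastic samplers, and comes with a spectral gap at the local dimension. On a smooth manifold, it degrades with the Jacobian error of the denoiser according to an explicit and sharp law.

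\textbf{Limitations.} Theorem \ref{thm:main} is asymptotic, and gives no noise level at which a prescribed angle is reached. For rough targets we treat learning errors only in continuous time and for $\gamma>1$. We say nothing about points without a tangent plane in the sense of Definition \ref{def:tangent}, about the boundary of a full-dimensional support, or about non-Gaussian probability paths. We have not measured $\kappa$ for trained networks.

\appendix

\section{Alignment proofs: the denoiser Jacobian along a path}\label{app:path}

Throughout this appendix $X_0\sim\rho_0$. Positive constants $c,C$ may change from line to line. They may depend on $\mu,D,\gamma$ and on the set $G$ constructed below.

\subsection{Measuring flatness}

For a $d$-dimensional Lipschitz graph $\Gamma$, define
\begin{align*}
\alpha(y,r)&=r^{-d-1}\inf_{\theta\ge0,\,L}\ \sup_\varphi\Big|\int\varphi\,d\mu-\theta\int_L\varphi\,d\HH^d\Big|,\\
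\omega(y,r)^2&=\alpha(y,r)^2+r^{-d-2}\int_{B(y,r)}\dist(\cdot,\Gamma)^2\,d\mu .
\end{align*}
Here $L$ ranges over affine $d$-planes, and $\varphi$ over $1$-Lipschitz functions supported in $B(y,r)$. We use the following theorem of Tolsa \cite[Lemma 2.1]{tolsa}, who states it for a coefficient that is at least as large as our $\alpha$.
\begin{quote}
For every finite Borel measure $\mu$ and every $d$-dimensional Lipschitz graph $\Gamma$, one has $\int_0^\infty\alpha(y,r)^2\,dr/r<\infty$ for $\HH^d$-almost every $y\in\Gamma$.
\end{quote}
Since $r^{d+1}\alpha(y,r)$ increases with $r$, the sum $\sum_{k\ge1}\alpha(y,\sigma_k)^2$ is finite at these points. Next, as in \cite{tolsa}, sum the second term of $\omega(y,\sigma_k)^2$ over $k$ and integrate over $y\in\Gamma$. By Fubini's theorem, the result is at most
\[
C\int\sum_{k:\ \sigma_k\ge\dist(y',\Gamma)}\sigma_k^{-2}\dist(y',\Gamma)^2\,d\mu(y')\le C.
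\]
Therefore
\begin{equation}\label{eq:square}
\sum_{k\ge1}\omega(y,\sigma_k)^2<\infty\qquad\text{for $\HH^d$-almost every }y\in\Gamma .
\end{equation}

We will smooth these numbers using the following metric on $\RR\times\RR^D$ \cite{bonk}:
\[
\hd\big((t,x),(t',x')\big)=|t-t'|+2\log\Big(1+\frac{|x-x'|}{\max(\sigma_t,\sigma_{t'})}\Big).
\]
Put $K=d+1$. Fix $R_{\min}\ge4K$ such that $4K\log(2+R)\le R$ for all $R\ge R_{\min}$.

\begin{lemma}\label{lem:gauge}
Up to a $\mu$-null set, $M_d$ is a countable union of compact sets $G$ with the following properties. Each $G$ lies in a Lipschitz graph $\Gamma$, and there is a function $R:\RR\times\RR^D\to[R_{\min},\infty)$ such that:
\begin{itemize}
\item[(G1)] for $y\in G$, $\mu(B(y,r))\le Cr^d$ for all $r$, and $\mu(B(y,r))\ge cr^d$ for $r\le1$;
\item[(G2)] $R^2/2$ is $K$-Lipschitz for $\hd$, and $\inf_xR(t,x)\to\infty$ as $t\to\infty$;
\item[(G3)] $\omega(y,\sigma_k)^2+k^{-2}\le Ce^{-R(k,y)^2/2}$ for $y\in G$ and integers $k\ge2$;
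\item[(G4)] $\int_0^\infty\EE\,e^{-R(t,Y)^2/2}\,dt<\infty$.
\end{itemize}
\end{lemma}

\begin{proof}
By rectifiability, \eqref{eq:square} and Egorov's theorem, almost all of $M_d$ is covered by countably many Borel sets $G'\subset M_d$ of the following kind. Each lies in a graph $\Gamma$. On $G'$, the series \eqref{eq:square} is bounded and converges uniformly, and $\mu(B(y,r))\le Cr^d$ for all $r$. By the density theorem and inner regularity, almost all of $G'$ is covered by countably many compact $G\subset G'$ with $\mu(G'\cap B(y,r))\ge cr^d$ for $y\in G$ and $r\le1$. This gives (G1). Define $R$ by
\[
e^{-R(t,x)^2/2}=\epsilon_0\sum_{k\ge1}\sigma_k^{-d}\int_{G'}\big(\omega(y,\sigma_k)^2+k^{-2}\big)\,e^{-K\hd((t,x),(k,y))}\,d\mu(y).
\]
If a measure $\nu$ satisfies $\nu(B(x,r))\le Cr^d$ for all $r$, then summing over annuli gives
\begin{equation}\label{eq:kernel}
\int e^{-K\hd((t,x),(k,y))}\,d\nu(y)\le Ce^{-K|t-k|}\max(\sigma_t,\sigma_k)^d\le Ce^{-|t-k|}\sigma_k^d .
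\end{equation}
This applies to $\nu=\mu|_{G'}$ at every $x$. The sum defining $R$ is thus at most
\[
C\sum_ke^{-|t-k|}\Big(\sup_{G'}\omega(\cdot,\sigma_k)^2+k^{-2}\Big),
\]
which is bounded and tends to $0$ as $t\to\infty$. A small $\epsilon_0$ gives $R\ge R_{\min}$, and the triangle inequality for $\hd$ completes (G2). For (G4), apply \eqref{eq:kernel} to $\nu=\mu$ with center $y\in G'$, exchanging the roles of $x$ and $y$, and integrate in $t$. For (G3), keep only the term $k-1$ and the points $y'\in G'\cap B(y,\sigma_k)$. These satisfy $B(y,\sigma_k)\subset B(y',\sigma_{k-1})$, so $\omega(y,\sigma_k)\le C\omega(y',\sigma_{k-1})$.
\end{proof}

Fix one such $G$ from now on. By (G2), any two points $p,p'\in\RR\times\RR^D$ satisfy
\begin{equation}\label{eq:slow}
|R(p)-R(p')|\le2K\,\hd(p,p')/R(p)\le\hd(p,p')/2 .
\end{equation}
In particular, $R(p')=R(p)+o(1)$ when $R(p)\to\infty$ and $\hd(p,p')=O(\log R(p))$.

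\subsection{Estimates that use only the marginals}

Define the height above $G$, two shells, and a weight:
\begin{gather*}
\ell(t,x)=\dist(x,G)/\sigma_t,\qquad S=\{|\ell-R|\le6\},\qquad S'=\{3\le\ell-R\le5\},\\
H(t,x)=\one_S(t,x)\ \EE_{t,x}\big[(1+|Y-x|^2/\sigma_t^2)\,\one\{\ell(t,Y)\ge1\}\big].
\end{gather*}
For $y\notin G$ let $\tau(y)=-\log\dist(y,G)$. For integers $j$ and $i\ge2$, put
\[
A_{j,i}=\{y\notin G:\ |\tau(y)-j|\le1,\ |R(\tau(y),y)-i|\le1\},\qquad q_{j,i}(t,x)=\EE_{t,x}\one_{A_{j,i}}(Y).
\]
Finally, set
\[
I=\sum_{j,i}\frac{|\sigma_t\nabla q_{j,i}|^2}{\big(q_{j,i}(1-q_{j,i})+i^{-4}\big)\log i},\qquad \mathcal W=RH+I .
\]

\begin{lemma}\label{lem:integrable}
We have $\EE\int_0^\infty(\mathcal W+R\one_{S'})(t,X_t)\,dt<\infty$ and $\sum_n\EE\,e^{-R(n,X_n)^2/2}<\infty$.
\end{lemma}

\begin{proof}
Only marginals are involved, so we may replace $X_t$ by $x_t=Y+\sigma_tZ$, with the same $Y$ and $Z$ for all $t$.

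\emph{Times with $\ell(t,Y)\ge1$.} Fix $Y$ and $Z$. These times form a half-line, possibly empty. On it, $f(t)=\ell(t,Y)-R(t,Y)$ satisfies $f'\ge\ell(t,Y)-\frac12\ge\frac12\ell(t,Y)$ almost everywhere, by \eqref{eq:slow}. Replacing $Y$ by $x_t$ changes each of $\ell$ and $R$ by at most $|Z|$. So $(t,x_t)\in S$ implies
\[
|f(t)|\le2|Z|+6,\qquad R(t,x_t)\le\ell(t,Y)+|Z|+6\le2(7+|Z|)f'(t).
\]
Changing variables to $f$ yields
\[
\int_0^\infty(R\one_S)(t,x_t)\,\one\{\ell(t,Y)\ge1\}\,dt\le C(1+|Z|)^2 .
\]
Multiply by $1+|Z|^2$ and take expectations. This bounds the term $RH$. Since $S'\subset S$, it also bounds the contribution of these times to $R\one_{S'}$.

\emph{Times with $\ell(t,Y)<1$.} Here $(t,x_t)\in S'$ forces $|Z|\ge R(t,x_t)+2$. It follows that $|Z|\ge R(t,Y)+1$. Indeed, if this failed, \eqref{eq:slow} and the choice of $R_{\min}$ would give $R(t,x_t)\ge R(t,Y)-1$, a contradiction. The Gaussian tail bound $\EE[|Z|\one\{|Z|\ge u+1\}]\le Ce^{-u^2/2}$ and (G4) now finish the estimate of $R\one_{S'}$.

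\emph{The term $I$.} Write $q=q_{j,i}$. Both $\rho_t$ and $q\rho_t$ solve $\partial_tu=-\sigma_t^2\Delta u$. For $\Phi\in C^2[0,1]$, integration by parts therefore gives
\[
\frac{d}{dt}\int\Phi(q)\,\rho_t\,dx=\int\Phi''(q)\,|\sigma_t\nabla q|^2\rho_t\,dx .
\]
There are no boundary terms, since $\rho_t$ has Gaussian tails and $q$ has bounded spatial derivatives on compact time intervals. Choose $\Phi(0)=\Phi'(0)=0$ and $\Phi''(u)=1/(u(1-u)+i^{-4})$. Then $0\le\Phi(u)\le u\Phi(1)$, and
\[
\Phi(1)=\int_0^1(1-u)\Phi''(u)\,du\le\int_0^1\frac{du}{u+i^{-4}}\le5\log i .
\]
Since $\int q\rho_t\,dx=\mu(A_{j,i})$, the $(j,i)$ term contributes at most $5\mu(A_{j,i})$ to $\EE\int I\,dt$. Each point lies in at most nine of the sets $A_{j,i}$, so the total is at most $45$.

\emph{The series.} By (G2),
\[
e^{-R(n,x_n)^2/2}\le e^K(1+|Z|)^{2K}\int_n^{n+1}e^{-R(t,Y)^2/2}\,dt .
\]
Take expectations and use (G4).
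\end{proof}

\subsection{Confinement of sample paths}

\begin{lemma}\label{lem:confine}
Almost surely on $\{X_\infty\in G\}$, with $R_n=R(n,X_\infty)$, we have for all large $n$ and all $t\in[n,n+1]$
\[
\ell(t,X_t)\le R_n+5,\qquad |X_t-X_\infty|\le\sigma_nR_n^2 .
\]
\end{lemma}

\begin{proof}
\emph{The drift.} For all $t\ge0$ and $x$, writing $\sigma=\sigma_t$ and $\ell=\ell(t,x)$, we claim that
\begin{equation}\label{eq:drift}
|m_t(x)-x|\le C\sigma(1+\ell).
\end{equation}
Apply (G1) at a point of $G$ nearest to $x$. The normalizing constant $\int e^{-|y-x|^2/2\sigma^2}d\mu(y)$ is at least $c\sigma^de^{-(\ell+1)^2/2}$, and $\mu(B(x,r))\le Cr^d$ for $r\ge\ell\sigma$. On the region $|y-x|\ge2(\ell+1)\sigma$, the Gaussian weight is at most $e^{-(\ell+1)^2}e^{-|y-x|^2/4\sigma^2}$. This region thus contributes at most $C\sigma$ to $\EE_{t,x}|Y-x|$, which proves \eqref{eq:drift}.

\emph{The path crosses $S'$ finitely often.} Let $\Psi(t)=(\ell-R)(t,X_t)$. Put $\tau_0=0$ and $\tau_{j+1}=\inf\{t\ge\tau_j+1:\Psi(t)=4\}$. Suppose that $\tau=\tau_j$ is finite, with $j\ge1$, and write $R_*=R(\tau,X_\tau)$. For a small constant $c_1$, \eqref{eq:slow} shows that the cylinder
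\[
\tau\le t\le\tau+c_1/R_*,\qquad |x-X_\tau|\le\sigma_\tau/8
\]
lies in $S'$, because $\ell$ and $R$ each stay within $1/2$ of their initial values. Decrease $c_1$ if necessary. By \eqref{eq:drift}, the drift moves the path by less than $\sigma_\tau/16$ while it is in the cylinder. By Doob's inequality, the noise does the same with conditional probability at least $1/2$. The conditional expectation of $\int_\tau^{\tau+1}(R\one_{S'})(t,X_t)\,dt$ is therefore at least $c_1/4$. Lemma \ref{lem:integrable} gives $\sum_j\PP(\tau_j<\infty)<\infty$. So, almost surely, $\Psi\ne4$ at all large times.

By \eqref{eq:tight} and Fatou's lemma, $\liminf_n\ell(n,X_n)<\infty$ almost surely on $\{X_\infty\in G\}$. As $R\to\infty$ and $\Psi$ is continuous, on this event $\Psi<4$ at all large times.

\emph{Distance to the endpoint.} Let $R'_n=R(n,X_n)$, and let $\sigma_n\Xi_n$ be the largest norm of the noise accumulated from time $n$ during $[n,n+1]$. Then $\Xi_n$ is independent of $X_n$, and $\PP(\Xi_n>Cu)\le Ce^{-u^2/2}$. By Lemma \ref{lem:integrable} and the Borel--Cantelli lemma, $\Xi_n\le CR'_n$ for large $n$.

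For $t\in[n,n+1]$, as long as $|X_t-X_n|\le\sigma_n(R'_n)^2$, we have $R(t,X_t)=R'_n+o(1)$. The drift is then at most $C\sigma_nR'_n$, by $\Psi<4$ and \eqref{eq:drift}. Hence $|X_t-X_n|\le C\sigma_nR'_n$ on the whole interval, and $R'_{n+1}\le R'_n+1$. Summing over later intervals gives $|X_t-X_\infty|\le C\sigma_nR'_n$. By \eqref{eq:slow}, $R_n=R'_n+o(1)=R(t,X_t)+o(1)$, and both claims follow.
\end{proof}

\subsection{The posterior inside the layer}

\begin{lemma}\label{lem:posterior}
Let $y\in G$, let $n$ be large, and write $R=R(n,y)$. There is an orthogonal projection $\Pi$ of rank $d$ with the following property. If $t\in[n,n+1]$, $\ell(t,x)\le R+5$ and $|x-y|\le\sigma_nR^2$, then
\[
\|\Sigma_t(x)-\Pi\|\le C\big(R^{-1}+\mathcal W(t,x)\log R\big),\qquad \|(\Sigma_t(x)-\Pi)\Pi\|\le CR^{-1/3}\big(1+\mathcal W(t,x)\big).
\]
Moreover, $\|\Sigma_t(y)-\Pi\|\le Ce^{-R}$ for $t\in[n,n+1]$.
\end{lemma}

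\begin{proof}
\emph{Step 1: the plane.} Choose an integer $k$ with $r:=\sigma_k\in[\sigma_nR^3,e\sigma_nR^3)$. By (G3), $R^2\le C\log n$, so $k\ge2$. By (G2) and (G3), $\omega(y,r)<\epsilon$ for some $\epsilon=R^Ce^{-R^2/4}$. Choose $\theta$ and $L$ in the definition of $\alpha(y,r)$ with error at most $\epsilon r^{d+1}$. Let $T$ be the direction of $L$ and $\Pi=P_T$.

Put $\delta=\sigma_n/R$, and note that $\epsilon$ times any fixed power of $r/\delta$ tends to zero. Testing with $(2\delta-|\cdot-y|)_+$ and using (G1) shows that $L$ meets $B(y,2\delta)$ and that $\theta\ge c$. For $p\in L\cap B(y,r/2)$, testing with $(\delta-|\cdot-p|)_+$ then gives $\mu(B(p,\delta))\ge c\delta^d$. The second term of $\omega^2$ now forces $\dist(p,\Gamma)\le2\delta$.

Use coordinates $(v,w)\in\RR^d\times\RR^{D-d}$ in which $\Gamma$ is the graph of a Lipschitz map $\phi$. We have shown that $|w-\phi(v)|\le C\delta$ on $L\cap B(y,r/2)$. Two points of this set at distance $r/4$ must have $v$-coordinates at least $cr$ apart. So $L$ is the graph of an affine map of bounded slope. That map is within $C\delta$ of $\phi$ on a ball of radius $cr$ about the $v$-coordinate of $y$. Writing $\sigma=\sigma_t$, we conclude that for large $n$
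\begin{equation}\label{eq:graph}
\dist(\cdot,L)\le\sigma/2\quad\text{on }\Gamma\cap B(y,6\sigma_nR^2).
\end{equation}
In particular, a point of $B(y,3\sigma_nR^2)$ at distance more than $\sigma$ from $L$ is at distance at least $\sigma/2$ from $\Gamma$.

\emph{Step 2: rescaling.} Let $\bar x$ be the orthogonal projection of $x$ onto $L$. Use the variable $a=(Y-\bar x)/\sigma$, and let $\nu$ be $\sigma^{-d}$ times the image of $\mu$. The point $x$ becomes a vector $z\perp T$. By \eqref{eq:graph}, $|z|\le\ell(t,x)+\frac12\le R+6$. The posterior is proportional to $g\,\nu$, where
\[
g(a)=e^{\langle a,z\rangle-|a|^2/2}=e^{|z|^2/2-|a-z|^2/2}.
\]
The ball $|a|\le R^2$ corresponds to a subset of $B(y,3\sigma_nR^2)$. Step 1 therefore gives
\begin{gather}
\Big|\int\varphi\,d\nu-\theta\int_T\varphi\,d\HH^d\Big|\le R^Ce^{-R^2/4}\operatorname{Lip}(\varphi)\quad\text{if }\operatorname{supp}\varphi\subset B(0,R^2),\label{eq:flat}\\
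\nu\{|a|\le R^2,\ |\Pi^\perp a|>1\}\le R^Ce^{-R^2/2}.\label{eq:stray}
\end{gather}
Also $\nu(B(0,s))\le Cs^d$ for $s\ge R^2$, by (G1).

\emph{Step 3: at most two clusters.} Let $u=6\sqrt R$, $B_0=B(0,u)$ and $B_1=B(z,u)$. Take a $2$-Lipschitz cutoff $0\le\psi\le1$ that equals $1$ on $\{|a|\le u-1,\ |\Pi^\perp a|\le1\}$ and vanishes outside $\{|a|<u,\ |\Pi^\perp a|<2\}$. On its support $g\le e^{2|z|}$. For a monomial $f$ of degree at most two, $\operatorname{Lip}(f\psi g)\le R^Ce^{2R}$. Thus \eqref{eq:flat} and $\theta\ge c$ give
\begin{equation}\label{eq:bulk}
\int f\psi g\,d\nu=\theta\Big(\int_Tf\,e^{-|a|^2/2}\,d\HH^d+O(e^{-R})\Big).
\end{equation}
The set $\{\psi<1\}$ is covered by three regions, on which we estimate $\int(1+|a|^2)g\,d\nu$.
\begin{itemize}
\item On $|a|>R^2$ we have $g\le e^{-|a|^2/4}$, and the integral is $O(e^{-R})$.
\item On $u-1<|a|\le R^2$, $|\Pi^\perp a|\le1$ we have $g\le e^{|z|-(u-1)^2/2}$, and the integral is $O(e^{-R})$.
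\item On $|a|\le R^2$, $|\Pi^\perp a|>1$ we use \eqref{eq:stray}. The part outside $B_1$ contributes at most $R^Ce^{-R^2/2+(R+6)^2/2-18R}=O(e^{-R})$. If $|z|\le R-2$, the entire region contributes at most $R^Ce^{-R^2/2+(R-2)^2/2}=O(e^{-R})$.
\end{itemize}
If $|z|\le R-2$, it follows that $\Sigma_t(x)=\Pi+O(e^{-R})$. This proves the lemma in that case, which includes $x=y$.

Assume now that $|z|>R-2$, so that $B_0$ and $B_1$ are disjoint. Let $q$ be the posterior probability of $B_1$. Let $b$ and $\Sigma'$ be the mean and covariance of $a$ conditioned on $B_1$ (take $b=z$ and $\Sigma'=0$ if $q=0$). By \eqref{eq:bulk} and the three estimates,
\begin{equation}\label{eq:mixture}
\EE_{t,x}a=qb+O(e^{-R}),\qquad \Sigma_t(x)=(1-q)\Pi+q\Sigma'+q(1-q)\,bb^\top+O(Re^{-R}).
\end{equation}
Since $b\in B_1$ and $\Pi z=0$, we have $R/2\le|b|\le2R$ and $|\Pi b|\le6\sqrt R$.

We also have $R-3\le\ell(t,x)\le R+5$ and $R(t,x)=R+o(1)$, so $(t,x)\in S$. Points of $B_1$ have $\ell(t,Y)=R+O(\sqrt R)\ge1$. Therefore
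\begin{equation}\label{eq:H}
q+q\|\Sigma'\|\le H(t,x)\le C\,\mathcal W(t,x)/R .
\end{equation}

\emph{Step 4: the term between the clusters.} We claim that
\begin{equation}\label{eq:split}
q(1-q)R^2\le R^{-1}+C\,I(t,x)\log R .
\end{equation}
We may assume $q(1-q)\ge R^{-3}$. Let $a_*$ correspond to a point of $G$ nearest to $x$. By \eqref{eq:graph}, $|\Pi^\perp a_*|\le\frac12$, so $|\Pi a_*|^2\le(R+5)^2-(R-3)^2=O(R)$. Hence points of $B_0$ have $\ell(t,Y)=O(\sqrt R)$.

Let $j$ and $i$ be integers nearest to $t-\log R$ and to $R$. On $B_1$ we have $\tau(Y)=t-\log R+o(1)$, and $R(\tau(Y),Y)=R+o(1)$ by \eqref{eq:slow}. On $B_0$, either $Y\in G$ or $\tau(Y)\ge t-\frac12\log R-C>j+1$. Thus, after rescaling, $A_{j,i}$ contains $B_1$ and misses $B_0$. Step 3 gives
\[
q_{j,i}=q+O(e^{-R}),\qquad \sigma\nabla q_{j,i}=\Cov_{t,x}(\one_{A_{j,i}}(Y),a)=q(1-q)\,b+O(Re^{-R}).
\]
The $(j,i)$ term of $I$ is therefore at least $c\,q(1-q)R^2/\log R$, which proves \eqref{eq:split}.

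Finally, insert \eqref{eq:H} and \eqref{eq:split} into \eqref{eq:mixture}. Since $\|bb^\top\|\le4R^2$, $\|bb^\top\Pi\|\le12R^{3/2}$ and $R^{-1/2}\log R\le CR^{-1/3}$, both bounds of the lemma follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:path}]
Since $X_\infty\sim\mu$, it suffices to work on $\{X_\infty\in G\}$ for one of the sets of Lemma \ref{lem:gauge}. Put $y=X_\infty$ and $R_n=R(n,y)$, and take $\Pi_n$ from Lemma \ref{lem:posterior}. The claims about $R_n$ follow from (G2) and (G3). The function $W(t)=C\,\mathcal W(t,X_t)$ is almost surely integrable by Lemma \ref{lem:integrable}. Lemma \ref{lem:confine} allows us to take $x=X_t$ in Lemma \ref{lem:posterior}, which gives \eqref{eq:path}. Both $\Pi_n$ and $\Pi_{n+1}$ are within $Ce^{-R_n}$ of $\Sigma_{n+1}(y)$, and this matrix tends to $P_y$ by \eqref{eq:blowup}. This completes \eqref{eq:planes}.
\end{proof}

\section{Regularity of alignment: proof of Theorem \ref{thm:sharp}(a) and (b)}\label{app:sharp}

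\textbf{The denoiser near $M$.} A compact $C^2$ submanifold has positive reach $r_M$. Points at distance less than $r_M$ from $M$ have a unique nearest point on $M$, and $|P_p^\perp(p'-p)|\le|p'-p|^2/(2r_M)$ for $p,p'\in M$ \cite[Theorem 4.18]{federer}. Let $\delta=\dist(x,M)\le r_M/2$, let $p$ be the point nearest to $x$, and let $\sigma=\sigma_t$. Uniformly in such $x$,
\begin{equation}\label{eq:laplace}
m_t(x)=p+O(\sigma),\qquad \Sigma_t(x)=P_p+O(\delta+\sigma).
\end{equation}
To see this, write the posterior weight of $p'\in M$ as
\[
\exp\Big(-\frac{|p'-p|^2}{2\sigma^2}+\frac{\langle x-p,p'-p\rangle}{\sigma^2}\Big)\le\exp\Big(-\frac{|p'-p|^2}{4\sigma^2}\Big).
\]
Points outside a graph chart of fixed size about $p$ contribute $O(e^{-c/\sigma^2})$. In the chart, $(p'-p)/\sigma=a+O(\sigma|a|^2)$, with $a\in T_p$ and a normal remainder. The exponent is $-|a|^2/2+O(\delta|a|^2+\sigma^2|a|^4)$, and it is at most $-|a|^2/4$. The density times the area element is a constant times $1+O(\sigma|a|)$. After division by that constant, the weight differs from $e^{-|a|^2/2}$ by at most $C(\delta+\sigma)(1+|a|)^4e^{-|a|^2/4}$. Integrating the moments of order at most two proves \eqref{eq:laplace}.

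Write $P=P_y$. Since $x_n\to y$, we obtain
\[
A_n:=dF_n(x_n)=P+(1-h)P^\perp+hU_n,\qquad \limsup_n\|U_n\|\le\kappa .
\]
Fix $\kappa'\in(\kappa,1/2)$ and $n_0$ such that $\|U_n\|\le\kappa'$ for $n\ge n_0$. Put $L_n=A_{n-1}\cdots A_{n_0}$ and $V_n=L_nT_y$.

\textbf{An invariant cone.} Let $\vartheta=\frac12\arcsin(2\kappa')$. The function $\phi(v)=\sin\vartheta\,|Pv|-\cos\vartheta\,|P^\perp v|$ is $1$-Lipschitz. It is nonnegative exactly on the vectors within angle $\vartheta$ of $T_y$. For a unit vector $v$ at angle $\vartheta'\le\vartheta$ and $n\ge n_0$,
\[
\phi(A_nv)\ge\sin\vartheta\cos\vartheta'-(1-h)\cos\vartheta\sin\vartheta'-h\kappa'\ge h(\sin\vartheta\cos\vartheta-\kappa')=0 .
\]
Hence $\angle(V_n,T_y)\le\vartheta$ for all $n\ge n_0$.

\textbf{The gap.} Let $Q(v)=|Pv|^2-|P^\perp v|^2$. For $\Lambda>1$, completing squares gives
\[
Q(u+w)\ge\frac{\Lambda}{\Lambda+1}|Pu|^2-\frac{\Lambda}{\Lambda-1}|P^\perp u|^2-\Lambda|w|^2 .
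\]
Take $u=Pv+(1-h)P^\perp v$ and $w=hU_nv$. Then $Q(A_nv)\ge a^2|Pv|^2-b^2|P^\perp v|^2$, where
\begin{equation}\label{eq:ab}
a^2=\frac{\Lambda}{\Lambda+1}-\Lambda h^2\kappa'^2,\qquad b^2=\frac{\Lambda(1-h)^2}{\Lambda-1}+\Lambda h^2\kappa'^2 .
\end{equation}
The choice $\Lambda=(2-h)/h$ gives $a^2-b^2=h(1-h/2)(1-4\kappa'^2)>0$. Whenever $a>b>0$, both $Q(A_nv)\ge a^2Q(v)$ and $Q(A_nv)\ge b^2Q(v)$ hold for every $v$.

The first inequality shows that $|PL_nv|\ge a^{n-n_0}|v|$ on $T_y$. So $\sv_d(L_n)\ge a^{n-n_0}$, and every $v\in\RR^D$ has a $v'\in T_y$ with $PL_n(v-v')=0$. The second inequality then gives
\[
|L_n(v-v')|^2=-Q(L_n(v-v'))\le-b^{2(n-n_0)}Q(v-v')\le b^{2(n-n_0)}|P^\perp v|^2 .
\]
Thus $\|P_{V_n}^\perp L_n\|\le b^{n-n_0}$. Since $J_n=L_nJ_{n_0}$ with $J_{n_0}$ invertible, \eqref{eq:linalg} yields
\begin{equation}\label{eq:gap}
\sv_{d+1}(J_n)/\sv_d(J_n)+\angle(E_n^d,V_n)=O\big((b/a)^n\big).
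\end{equation}
Letting $\kappa'$ decrease to $\kappa$ proves (a).

\textbf{The rate.} Under the hypothesis of (b), let $\delta_n=\dist(x_n,M)$. Comparing $x_{n+1}$ with the point of $M$ nearest to $x_n$, and using \eqref{eq:laplace}, gives
\[
\delta_{n+1}\le(1-h)\delta_n+O(\lambda^n),\qquad |x_{n+1}-x_n|\le\delta_n+O(\lambda^n).
\]
Hence $\delta_n+|x_n-y|=O(\lambda^n)$. Since $p\mapsto P_p$ is Lipschitz on $M$, also $\|U_n\|=O(\lambda^n)$. The numbers $r_n=\tan\angle(V_n,T_y)\le1$ then satisfy $r_{n+1}\le(1-h)r_n+O(\lambda^n)$, so $r_n=O(\lambda^n)$. Here $\kappa=0$, so in \eqref{eq:ab} we may take $\Lambda$ large and then $\kappa'$ small to make $b/a<\lambda$. Now \eqref{eq:gap} proves (b). \qed

\end{document}
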